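# Online Bernstein–von Mises theorem with a sharp mini-batch threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In online variational Bayes, $N=nT$ observations arrive in $T$ mini-batches of size $n$, and each Bayes update is projected onto the normal family. For a parameter of dimension $p\ge\log N$, Lee, Choi and Chae bounded the total variation distance between the resulting distribution and the full posterior by a multiple of $(p^3/n)^{1/2}$. Under their regularity conditions, and for every $n$ above a constant multiple of $p$, we bound the expected distance by a multiple of $p\sqrt{\log(eT)/N}$. This follows from a finer bound in terms of the Frobenius norm of the third derivative of the log-likelihood. For logistic regression with Gaussian design and $n\gg p\log^6N$, we prove that as $p,T\to\infty$ the distance has the exact order
$$\min\Big\{1,\ \sqrt{p\log T/N}+\sqrt{p^3/(nN)}\Big\}.$$
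In this model the online Bernstein–von Mises theorem therefore holds if and only if $nN\gg p^3$. In particular, it can hold when the total sample size is far below $p^2$.

## 1 Introduction

When data arrive in a stream, the posterior after one mini-batch can act as the prior for the next. Outside conjugate families, this posterior must be compressed before the mini-batch is discarded, and the compression error persists. We ask how large the mini-batches must be for these errors to remain harmless.

Let $L_1,\dots,L_T$ be the log-likelihoods of $T$ independent mini-batches of size $n$, generated under $\theta_0\in\mathbb R^p$. Put $N_t=nt$, $N=N_T$ and $p_*=p\vee\log N$. Starting from $\Pi_0=\mathcal N(\mu_0,\Omega_0^{-1})$, online variational Bayes computes
$$\Pi_t=\mathcal N(\mu_t,\Omega_t^{-1})=\operatorname*{argmin}_{\Gamma\text{ normal}}\mathrm{KL}(\Gamma\,\|\,\widetilde\Pi_t),\qquad d\widetilde\Pi_t\propto e^{L_t}\,d\Pi_{t-1}.\tag{1}$$
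Its target is the full posterior $dP_t\propto e^{L_1+\dots+L_t}d\Pi_0$. The online Bernstein–von Mises (BvM) theorem of Lee, Choi and Chae (2026a) states that, with probability at least $1-3/n$,
$$\mathrm{TV}(\Pi_t,P_t)\lesssim M_n^2\,(p_*^3/n)^{1/2}\quad\text{for all }t\le T.\tag{2}$$
Here $M_n>1$ controls the fluctuations of the score, and $n\gtrsim(M_n^2\vee\log^2T)p_*^2$ is assumed. Those authors obtain $p_*^2$ in place of $p_*^3$ for Laplace updates and leave the corresponding improvement for (1) open.

We improve (2) in three ways, without changing the algorithm.

- **A smaller error under a weaker condition.** Under the same regularity conditions and only $n\gtrsim p_*$, the distance is $O(p_*\log(et)/\sqrt{N_t})$ for all $t$ with high probability. Its expectation is $O(p_*\sqrt{\log(et)/N_t})$.
- **Sample sizes below $p^2$.** Theorem 6 replaces the leading factor $p_*$ by a Frobenius norm, which can be much smaller. For logistic regression, $n\gg p^{3/2}$ then suffices simultaneously for all $t$.
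- **A matching lower bound.** For the same model, Theorem 2 gives the exact order of the final error. The critical mini-batch size is $p^3/N$, with no logarithmic gap.

Section 2 gives the setup, and Section 3 presents the strategy and the logistic example. Sections 4–6 treat the variational update, its accumulated error and the full posterior. Section 7 states the general theorem, and Section 8 concludes. Proofs are in the Appendix.

### 1.1 Related works

**Frequentist methods.** Efficient online estimation and inference can be based on averaged stochastic gradients (Polyak and Juditsky, 1992; Chen et al., 2020) or on accumulated quadratic expansions (Luo and Song, 2020). These results concern point estimators and confidence sets. For offline regression M-estimators, Portnoy (1985) already exploited the genericity of the design to go below sample size $p^2$.

**Bayesian methods.** Streaming variational inference was developed by Broderick et al. (2013), and the recursion (1) by Lambert et al. (2022). After (2), Lee, Choi, Kim and Chae (2026b) analysed a different algorithm, which takes one Newton-type step per observation after a warm start of length $t_0\gtrsim p\log p$. At a fixed confidence level, their error bound is of order $p\log N\log(N/t_0)/\sqrt N$, plus the offline BvM error. See also Ohn (2026) on fast rates for online learning with approximate posteriors.

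For a single batch, Katsevich and Rigollet (2024) bound the error of Gaussian variational inference by $p/\sqrt N$, and Katsevich (2023) shows that this order is tight for the Laplace approximation. All of these total variation bounds require $N\gg p^2$.

Several ingredients of our proof come from earlier work.

- Writing the total error as a sum of one-step errors follows Lee et al. (2026a).
- The stationarity equations are those of Opper and Archambeau (2009) and Lambert et al. (2022). Convexity of the variational objective is due to Challis and Barber (2013).
- Katsevich and Rigollet (2024) locate the offline solution by a fixed-point argument and show that stationarity cancels low-order Hermite terms.
- Bounding total variation through a log-Sobolev inequality follows Dehaene (2019) and Kasprzak et al. (2022). Frobenius norms of third derivatives appear in Katsevich (2023).
- The lower bound uses the Gaussian conditioning technique of Bolthausen (2014).

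### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. For a symmetric third-order tensor $\mathcal T$, vectors $v,w$ and a matrix $B$, contraction gives a matrix $\mathcal T[v]$ and vectors $\mathcal T[v,w]$ and $\mathcal T[B]$. A subscript $1{:}t$ denotes summation over $s\le t$. The vector $Z\sim\mathcal N(0,I_p)$ is independent of the data.

The constants $c,C$ and those in $\lesssim$ depend only on the constant $K$ below, or on $K_0$ in the logistic example. We write $X\asymp_PY$ if both $X/Y$ and $Y/X$ are $O_P(1)$.

## 2 Preliminaries

### 2.1 Setup for online learning

As usual for regular models, the densities are taken to be positive on a common sample space. We regard all posteriors as laws of $u=\theta-\theta_0$ and put $m_t=\mu_t-\theta_0$. Like Lee et al. (2026a), we assume stochastic linearity.

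**(B0)** For every $t$, $L_t(\theta_0+u)-L_t(\theta_0)=\xi_t^\top u-A_t(u)$, where $\mathbb E\xi_t=0$ and $A_t$ is nonrandom.

Likelihood ratios have mean one, so $A_t(u)=\log\mathbb Ee^{u^\top\xi_t}$. Hence $A_t$ is smooth and convex, with $\nabla A_t(0)=0$. Define
$$F_t(u)=\nabla^2A_t(u),\quad F_t=F_t(0)=\operatorname{Cov}(\xi_t),\quad r_t(u)=\nabla A_t(u)-F_tu,$$
$$\mathcal T_t=\nabla^3A_t(0),\qquad \kappa_t=\|\mathcal T_{1:t}\|_F/N_t,\qquad\kappa_0=0.$$
We use the scales
$$q=p_*\vee\|\Omega_0m_0\|,\qquad a_t=\sqrt{p_*/N_t},\qquad \beta_t=q\log(et)/N_t,\qquad\sigma=q\sqrt{p_*/n}.$$

### 2.2 Smoothness conditions

Let $\mathcal B=\{u:\|u\|\le1/2\}$. The following conditions are imposed for all $t\le T$, with a constant $K\ge1$.

**(B1)** On $\mathcal B$, $K^{-1}nI\preceq F_t(u)\preceq KnI$. On $\mathbb R^p$, $\|F_t(u)\|\le e^{Kp_*(1+\|u\|)}$. There are nonrandom symmetric matrices $H_0=0,H_1,\dots,H_T$ with
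$$K^{-1}nI\preceq H_t-H_{t-1}\preceq KnI,\qquad\|H_t-F_{1:t}\|\le K\sqrt{p_*N_t}.$$

**(B2)** There are a nonrandom norm $|\cdot|_\star\ge\|\cdot\|$ and a number $0\le\gamma\le\sqrt{np_*}/\log^2(eT)$ such that, for $u,v\in\mathcal B$ and $w\in\mathbb R^p$,
$$\|\nabla^3A_t(u)[w]\|\le Kn|w|_\star,\qquad\|\nabla^4A_t(u)[w,w]\|\le Kn|w|_\star^2,$$
$$\|F_t(u)-F_t(v)\|\le K(n\|u-v\|+\gamma).$$

**(B3)** We have $\mathbb E|Z|_\star^6\le Kp_*^3$, and $\operatorname{Var}(\xi_t^\top B\xi_t)\le Kn^2\|B\|_F^2$ for every matrix $B$. With $\delta_t=H_t^{-1}\xi_{1:t}$, the event
$$\mathcal E=\{|\delta_t|_\star\le Ka_t\text{ for all }t\le T\}$$
has probability at least $1-N^{-2}$.

**(B4)** We have $\|\Omega_0\|\le Kp_*$, $q\le K\sqrt{np_*}$, and $n\ge C_*p_*$ for a sufficiently large $C_*=C_*(K)$.

The norm $|\cdot|_\star$ allows higher derivatives to be large in directions that the score and the posterior avoid. This matters in logistic regression, where the fourth derivative need not have operator norm $O(n)$ when $n\ll p^2$. The Euclidean norm recovers the earlier setting.

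**Lemma 1.** *Assume (B0), conditions (A2) and (P) of Lee et al. (2026a), and $n\ge C_*p_*$. Then (B1)–(B4) hold with $H_t=F_{1:t}$, $|\cdot|_\star=\|\cdot\|$, $\gamma=0$, and $K$ depending only on their constants $K_{\min},K_{\max}$. Moreover, $\kappa_t\le Kp$.*

## 3 High-level overview

### 3.1 Proof framework

Apart from a smaller change of shape, $\Pi_t$ differs from $P_t$ by a translation $\Omega_t^{-1}d_{1:t}$. The contribution of step $s$ is
$$d_s=\tfrac12\mathcal T_s[\delta_s\delta_s^\top-H_s^{-1}]+R_s,\tag{3}$$
where the remainders $R_s$ have total size $O(\sigma)$.

The term $\delta_s\delta_s^\top$ arises because the mini-batch is summarized at an estimated parameter. The term $-H_s^{-1}$ arises because the variational update averages over $\Pi_s$. In a well-specified model, the sampling covariance of the estimate matches the posterior covariance, so the two terms nearly cancel in expectation. What is left is a quadratic form in independent scores, whose size is governed by $\kappa_s$. The argument never requires $\Pi_s$ to be close to $\widetilde\Pi_s$ in total variation.

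### 3.2 Example: logistic regression under random design

Let $x_1,\dots,x_N$ be independent $\mathcal N(0,I_p)$ vectors. Given these, let $Y_i\sim\mathrm{Bernoulli}(b'(x_i^\top\theta_0))$ independently, where $b(y)=\log(1+e^y)$.

**(EX)** For a constant $K_0\ge1$ and a sufficiently large $C_0=C_0(K_0)$,
$$\|\theta_0\|\le K_0,\quad\|\Omega_0\|\vee\|\Omega_0m_0\|\le K_0p,\quad1\le\log N\le p,\quad n\ge C_0\,p\log^6N.$$

**Theorem 2 (Sharp mini-batch threshold).** *Assume (EX), and let*
$$\epsilon_t=\sqrt{\frac{p\log(et)}{N_t}}+\sqrt{\frac{p^3}{nN_t}}.$$

*(a) For every $t\le T$, $\mathbb E\,\mathrm{TV}(\Pi_t,P_t)\le C\epsilon_t$. Also, $\mathbb E\max_{t\le T}\mathrm{TV}(\Pi_t,P_t)\le C\epsilon_1$.*

*(b) Along any sequence of problems with $K_0$ fixed, $\|\theta_0\|\ge1/K_0$, $p,T\to\infty$ and $n/(p\log^6N)\to\infty$,*
$$\mathrm{TV}(\Pi_T,P_T)\asymp_P1\wedge\epsilon_T.$$
*In particular, the distance tends to zero in probability if and only if $nN/p^3\to\infty$. If $nN/p^3\to0$, it tends to one in probability.*

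For example, when $N=p^{7/4}$ the critical mini-batch size is $p^{5/4}$. Almost $\sqrt p$ successive projections are then harmless, although $N\ll p^2$.

## 4 Variational approximation

We first locate the variational parameters and record their exact recursion. Define
$$D_t=\int F_t(u)\,d\Pi_t(u)-F_t,\qquad d_t=D_tm_t-\int r_t\,d\Pi_t,\qquad\rho_t=m_t-\delta_t.$$

**Proposition 3.** *Assume (B0)–(B4). On $\mathcal E$, for every $t\le T$, problem (1) has a unique solution, and*
$$\Omega_t=\Omega_0+F_{1:t}+D_{1:t},\qquad\Omega_tm_t=\Omega_0m_0+\xi_{1:t}+d_{1:t}.\tag{4}$$
*Moreover, $(2K)^{-1}N_tI\preceq\Omega_t\preceq3KN_tI$, and*
$$\|\rho_t\|\lesssim\beta_t,\qquad\|d_{1:t}\|\lesssim p_*\log(et),\qquad\|\Omega_t-H_t\|_F\lesssim p_*\sqrt{N_t}.\tag{5}$$

## 5 Analysis of the accumulated error

Define $R_s$ by (3), so that $d_{1:t}=Q_t+R_{1:t}$ with
$$Q_t=\frac12\sum_{s\le t}\mathcal T_s[\delta_s\delta_s^\top-H_s^{-1}].$$

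**Proposition 4.** *Assume (B0)–(B4). On $\mathcal E$, for $1\le s_0\le T$,*
$$\sum_{s=s_0}^T\|R_s\|\lesssim\sigma\Big(s_0^{-1/4}+\frac{\gamma\log^2(eT)}{\sqrt{np_*}}\Big).\tag{6}$$
*For every $t\le T$,*
$$\mathbb E\|Q_t\|^2\lesssim\kappa_t^2+\sum_{s\le t}\frac{\kappa_s^2}s+\sigma^2.\tag{7}$$

## 6 Normal approximation of the full posterior

The density of $P_t$ is proportional to $e^{-\Psi_t}$, where
$$\Psi_t(u)=A_{1:t}(u)+\tfrac12u^\top\Omega_0u-(\xi_{1:t}+\Omega_0m_0)^\top u.$$
By (4),
$$\nabla\Psi_t(u)=\Omega_t(u-m_t)+d_{1:t}+\Delta_t(u),\qquad\Delta_t(u)=r_{1:t}(u)-D_{1:t}u.\tag{8}$$
We therefore compare $P_t$ with the translate $\Pi_t^\circ=\mathcal N(m_t-\Omega_t^{-1}d_{1:t},\Omega_t^{-1})$. Let
$$w_t=\delta_t+H_t^{-1/2}Z,\qquad U_t=\tfrac12\mathcal T_{1:t}[w_t,w_t]-\sum_{s\le t}\mathcal T_s[\delta_s,w_t],\qquad V_t=(\mathbb E_Z\|U_t\|^2)^{1/2}.$$

**Proposition 5.** *Assume (B0)–(B4). On $\mathcal E$, for every $t\le T$ and $\Gamma\in\{\Pi_t,\Pi_t^\circ\}$,*
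$$\sqrt{N_t}\,\mathrm{TV}(\Pi_t^\circ,P_t)+\Big(\int\|\Delta_t\|^2d\Gamma\Big)^{1/2}\lesssim V_t+\frac\sigma{\log(et)}\lesssim p_*.\tag{9}$$
*Furthermore,*
$$\mathbb EV_t^2\lesssim\kappa_t^2+\frac1t\sum_{s\le t}\kappa_s^2+\frac{\sigma^2}t.\tag{10}$$

## 7 Online Bernstein–von Mises theorem

**Theorem 6.** *Assume (B0)–(B4). There is a constant $C=C(K)$ such that the following hold.*

*(a) With probability at least $1-N^{-2}$,*
$$\mathrm{TV}(\Pi_t,P_t)\le C\,\frac{p_*\log(et)}{\sqrt{N_t}}\quad\text{for all }t\le T.$$

*(b) For every $t\le T$,*
$$\mathbb E\,\mathrm{TV}(\Pi_t,P_t)\le\frac C{\sqrt{N_t}}\Big(\kappa_t^2+\sum_{s\le t}\frac{\kappa_s^2}s+\frac{q^2p_*}n\Big)^{1/2}.$$

By Lemma 1, the theorem applies under the hypotheses of (2). Part (a) improves (2) by a factor of order $M_n^2\sqrt{p_*t}/\log(et)$ and answers the question on dimension dependence left open there. Since $\kappa_s\le Kp$ in that setting, part (b) gives $Cp_*\sqrt{\log(et)/N_t}$.

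In the logistic example, $\kappa_s^2$ is at most of order $p+p^3/N_s$ on average, and $q\asymp p$. Part (b) then gives the rate $\epsilon_t$. Theorem 2(b) shows that neither of its two terms can be reduced.

## 8 Discussion

The accuracy of online variational Bayes depends jointly on the mini-batch size and the total sample size. In logistic regression, the first few mini-batches leave a permanent error of order $\sqrt{p^3/n}$ in the score. Later data make it negligible exactly when $\sqrt N$ is of larger order.

Our results assume exact projections and $n\gtrsim p_*$, so they do not cover updates with single observations. The lower bound concerns the recursion (1) in the logistic model with $T\to\infty$. We have not optimized the power of $\log N$ in (EX).

## Appendix A. Proofs for Section 2

### A.1 Proof of Lemma 1

Condition (A2) states that, on $\mathcal B$, the eigenvalues of $F_t(u)$ lie in $[K_{\min}n,K_{\max}n]$ and the third and fourth derivatives have operator norms at most $K_{\max}n$. It also bounds the third derivative on $\|u\|\le1/2+r$ by $K_{\max}Ne^{8p}e^{(\sqrt p+\sqrt{2\log N}-3)r}$. Integration along segments gives (B1) and (B2). Summing over the $p$ slices of $\mathcal T_t$ gives $\|\mathcal T_t\|_F\le K_{\max}np$.

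Condition (P) gives $\|\Omega_0\|\lesssim p_*$ and $\|\Omega_0^{1/2}m_0\|\lesssim\sqrt n$. Hence (B4) holds.

For (B3), the moment bound on $Z$ is standard. We may take $B$ symmetric, with spectral decomposition $\sum_j\lambda_jv_jv_j^\top$. The derivatives of $A_t$ at zero are the cumulants of $\xi_t$, so
$$\operatorname{Var}(\xi_t^\top B\xi_t)=2\operatorname{tr}\{(BF_t)^2\}+\sum_{j,k}\lambda_j\lambda_k\nabla^4A_t(0)[v_j,v_j,v_k,v_k]\lesssim(n^2+np)\|B\|_F^2.$$
For a unit vector $v$, we have $a_tv\in\mathcal B$ and $A_{1:t}(a_tv)\le K_{\max}p_*/2$. Chernoff's inequality gives
$$\mathbb P\big(v^\top\xi_{1:t}>y\sqrt{p_*N_t}\big)\le e^{-(y-K_{\max}/2)p_*}.$$
Take $y$ to be a large constant. A union bound over $t$ and over a $1/2$-net of the sphere with at most $5^p$ points completes the proof. ∎

### A.2 Consequences of the conditions

For a matrix $B$, let $\|B\|_\star=\sup\{\|Bv\|:|v|_\star\le1\}\le\|B\|$. By symmetry of the third derivative, (B2) gives $\|\nabla^3A_t(u)[v]\|_\star\le Kn\|v\|$ on $\mathcal B$. The identities $\|B\|_F^2=\mathbb E\|BZ\|^2$ and $v^\top\mathcal T_t[B]=\langle\mathcal T_t[v],B\rangle$ then give
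$$\|B\|_F\lesssim\sqrt{p_*}\,\|B\|_\star,\qquad\|\mathcal T_t[B]\|\lesssim n\sqrt{p_*}\,\|B\|_F.\tag{11}$$
For $w,w+\rho\in\mathcal B$, Taylor's formula gives
$$\begin{aligned}\|F_t(w+\rho)-F_t(w)\|_\star&\lesssim n\|\rho\|,\\ \|F_t(w)-F_t-\mathcal T_t[w]\|&\lesssim n|w|_\star^2,\\ \|r_t(w+\rho)-\tfrac12\mathcal T_t[w,w]\|&\lesssim n|w|_\star^3+(n\|w\|+n\|\rho\|+\gamma)\|\rho\|.\end{aligned}\tag{12}$$
For the third line, integrate $\nabla r_t=F_t(\cdot)-F_t$ from $0$ to $w$ using the second line. Then integrate from $w$ to $w+\rho$ using the last inequality in (B2).

We will integrate (12) when $w$ and $w+\rho$ are normal vectors whose means have norm at most $1/4$ and whose covariances are at most $(2K/n)I$. By (B4), the probability that either leaves $\mathcal B$ is at most $e^{-cn}$. The left sides of (12), and $\|F_t(w+\rho)\|$, have $L^4$ norms at most $e^{Cp_*}$. This follows from (B1), (11), $N\le e^{p_*}$ and Gaussian concentration. The exceptional event thus contributes at most $e^{Cp_*-cn/4}\le N^{-10}$ to each $L^2$ norm. Such terms are absorbed in all bounds below.

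Finally, $a_t^2\le\beta_t\le2Ka_t$ and $\sigma\le Kp_*$. Elementary summation over $s\le t$ gives
$$\begin{gathered}\sum na_s\le2N_ta_t,\qquad\sum na_s^2\le p_*\log(et),\\ \sum n\beta_s\le q\log^2(et),\qquad\sum(n\beta_s^2+\gamma\beta_s)\lesssim\sigma.\end{gathered}\tag{13}$$

## Appendix B. Proofs for Section 4

We work on $\mathcal E$. For $M\ge1$, let $\mathcal K_t$ be the compact convex set of pairs $(\rho,\Omega)$ with
$$\|\rho\|\le M\beta_t,\qquad(2K)^{-1}N_tI\preceq\Omega\preceq3KN_tI.$$
For such a pair, put $m=\delta_t+\rho$ and
$$D=\mathbb E_ZF_t(m+\Omega^{-1/2}Z)-F_t,\qquad d=Dm-\mathbb E_Zr_t(m+\Omega^{-1/2}Z).$$

**Lemma 7.** *Suppose that $n/p_*$ exceeds a constant depending on $K$ and $M$. Then $(2K)^{-1}nI\preceq F_t+D\preceq2KnI$, and, with constants independent of $M$,*
$$\|D\|\lesssim na_t+n\|\rho\|+\gamma,\qquad\|D-\mathcal T_t[\delta_t]\|_\star\lesssim na_t^2+n\|\rho\|,\tag{14}$$
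$$\big\|d-\tfrac12\mathcal T_t[\delta_t\delta_t^\top-\Omega^{-1}]\big\|\lesssim na_t^3+(na_t+n\|\rho\|+\gamma)\|\rho\|.\tag{15}$$

*Proof.* The condition on $n$ ensures $\|\delta_t\|+\|\rho\|\le1/4$, so the truncation in A.2 applies. The eigenvalue bounds follow from (B1), and the first bound in (14) follows from (B2).

Let $w=\delta_t+\Omega^{-1/2}Z$. Adding an independent centred vector can only increase a convex moment, so (B3) implies $\mathbb E_Z|w|_\star^6\lesssim a_t^6$. Averaging the first two lines of (12) proves the second bound in (14). For (15), write
$$Dm=\mathcal T_t[\delta_t,\delta_t]+(D-\mathcal T_t[\delta_t])\delta_t+D\rho$$
and apply (14). Then average the third line of (12), using $\mathbb E_Zww^\top=\delta_t\delta_t^\top+\Omega^{-1}$. ∎

By (11), (14) and (15), we also have
$$\|d\|\lesssim na_t^2+n\|\rho\|^2+\gamma\|\rho\|,\qquad\|D\|_\star\lesssim na_t+n\|\rho\|.\tag{16}$$

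**Proof of Proposition 3.** We show by induction that $(\rho_t,\Omega_t)\in\mathcal K_t$ and (4) hold, for a suitable $M=M(K)$. Suppose this is known for $1\le s<t$.

*Step 1: a fixed point.* Define a continuous map $(\rho,\Omega)\mapsto(\rho',\Omega')$ on $\mathcal K_t$ by
$$\Omega'=\Omega_{t-1}+F_t+D,\qquad\Omega'(\delta_t+\rho')=\Omega_{t-1}m_{t-1}+\xi_t+d.$$
Lemma 7, applied at all times up to $t$, gives $(2K)^{-1}N_tI\preceq\Omega'\preceq3KN_tI$. By (13), (16), (B1) and (B4),
$$\begin{aligned}\|d_{1:t-1}+d\|&\le C\{p_*\log(et)+M^2\sigma\},\\ \|\Omega'-H_t\|_\star&\le C\{N_ta_t+Mq\log^2(et)\}.\end{aligned}\tag{17}$$
Since $H_t\delta_t=\xi_{1:t}$,
$$\Omega'\rho'=\Omega_0m_0+d_{1:t-1}+d-(\Omega'-H_t)\delta_t.$$
Using $|\delta_t|_\star\le Ka_t$ and $a_tq\log^2(et)\lesssim\sigma$, we obtain
$$\|\rho'\|\le C_1\{q\log(et)+M^2\sigma\}/N_t,$$
where $C_1\ge1$ depends only on $K$. Choose $M=2C_1$, and then choose $C_*\ge M^4$ large enough for Lemma 7. This gives $M^2\sigma\le q$, so the map sends $\mathcal K_t$ into itself. By Brouwer's theorem it has a fixed point $(\rho,\Omega)$.

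*Step 2: identification with $\Pi_t$.* For $\Gamma=\mathcal N(m,S^2)$ with $S$ symmetric positive definite, the objective in (1) equals, up to a constant,
$$\mathbb E_Z\Big[A_t(m+SZ)+\tfrac12\|\Omega_{t-1}^{1/2}(m+SZ-m_{t-1})\|^2\Big]-\xi_t^\top m-\log\det S.$$
This is strictly convex in $(m,S)$. The growth bound in (B1) justifies differentiation under the expectation and Gaussian integration by parts. The derivative vanishes if
$$\Omega_{t-1}(m-m_{t-1})=\xi_t-\mathbb E_Z\nabla A_t(m+SZ),\qquad S^{-2}=\Omega_{t-1}+\mathbb E_ZF_t(m+SZ).$$
These are the fixed-point equations with $m=\delta_t+\rho$ and $S=\Omega^{-1/2}$. The fixed point is therefore the unique minimizer, which completes the induction. The last two bounds in (5) follow from (17) and (11), because $q\log^2(et)\lesssim N_ta_t$. ∎

## Appendix C. Proofs for Section 5

**Proof of Proposition 4.** *Step 1: the remainders.* Proposition 3 gives
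$$\|\Omega_s^{-1}-H_s^{-1}\|_F\lesssim p_*N_s^{-3/2}.\tag{18}$$
By (11), replacing $\Omega_s^{-1}$ with $H_s^{-1}$ in (15) costs $O(na_s^3)$. Hence
$$\|R_s\|\lesssim(na_s+\gamma)\beta_s=\sigma\log(es)\Big(s^{-3/2}+\frac{\gamma}{s\sqrt{np_*}}\Big).$$
Summation proves (6).

*Step 2: the mean of $Q_t$.* For $s\le t$, independence and (B1) give
$$\mathbb E\delta_s\delta_t^\top=H_s^{-1}F_{1:s}H_t^{-1}=H_t^{-1}+E_{s,t},\qquad\|E_{s,t}\|_F\lesssim\sqrt p\,a_s/N_t.\tag{19}$$
By (11), $\|\mathbb EQ_t\|\lesssim\sum_sna_s^3\lesssim\sigma$.

*Step 3: the variance of $Q_t$.* Put $\zeta_j=\xi_j/\sqrt n$ for $j\ge1$, and $\zeta_0=Z$. For nonrandom third-order tensors $\mathcal C_{jk}$, the vector $W=\sum_{j,k}\mathcal C_{jk}[\zeta_j,\zeta_k]$ satisfies
$$\mathbb E\|W-\mathbb EW\|^2\lesssim\sum_{j,k}\|\mathcal C_{jk}\|_F^2.\tag{20}$$
Indeed, in each coordinate, terms belonging to distinct unordered pairs $\{j,k\}$ are uncorrelated. Diagonal terms are controlled by (B3), or by the usual Gaussian formula when $j=0$. The other terms are controlled by $\operatorname{Cov}(\zeta_j)\preceq KI$.

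In $Q_t$, the coefficient of $(\zeta_j,\zeta_k)$ is $\frac n2\sum_{s=l}^t\mathcal T_s[H_s^{-1}\cdot,H_s^{-1}\cdot]$, where $l=j\vee k$. Write $\mathcal T_s=\mathcal T_{1:s}-\mathcal T_{1:s-1}$ and sum by parts, using
$$\|H_s^{-1}\|\lesssim N_s^{-1},\qquad\|H_s^{-1}-H_{s+1}^{-1}\|\lesssim(sN_s)^{-1}.$$
This gives
$$\|\mathcal C_{jk}\|_F\lesssim\frac{\kappa_t}t+\frac{\kappa_{l-1}}l+\sum_{s=l}^t\frac{\kappa_s}{s^2}.$$
There are $2l-1$ pairs with $j\vee k=l$. By the Cauchy–Schwarz inequality, the square of the last sum is at most $(2/l)\sum_{s=l}^t\kappa_s^2/s^2$. Hence (20) yields
$$\mathbb E\|Q_t-\mathbb EQ_t\|^2\lesssim\kappa_t^2+\sum_{s\le t}\kappa_s^2/s,\tag{21}$$
and (7) follows. Note that (21) holds for arbitrary nonrandom tensors $\mathcal T_s$, with $\kappa_s$ defined from them. ∎

## Appendix D. Proofs for Sections 6 and 7

**Proof of Proposition 5.** *Step 1: expansion of $\Delta_t$.* By (5), the mean $m$ of either choice of $\Gamma$ satisfies $\|m-\delta_t\|\lesssim\beta_t$. A draw from $\Gamma$ can be written as $w_t+\rho$, where
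$$\rho=m-\delta_t+(\Omega_t^{-1/2}-H_t^{-1/2})Z.$$
A scalar Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. Thus (5) gives $\|\Omega_t^{-1/2}-H_t^{-1/2}\|_F\lesssim p_*/N_t$. Consequently, $\mathbb E_Z\|\rho\|^6\lesssim\beta_t^6$, while $\mathbb E_Z|w_t|_\star^6\lesssim a_t^6$. We have
$$\Delta_t(w_t+\rho)-U_t=\sum_{s\le t}\Big\{r_s(w_t+\rho)-\tfrac12\mathcal T_s[w_t,w_t]-(D_s-\mathcal T_s[\delta_s])w_t-D_s\rho\Big\}.$$
By (12)–(14), its $L^2$ norm with respect to $Z$ is at most a constant times
$$N_ta_t^3+(N_ta_t+t\gamma)\beta_t+a_tq\log^2(et)\lesssim\sigma\Big(\frac{\log^2(et)}{\sqrt t}+\frac1{\log(et)}\Big)\lesssim\frac\sigma{\log(et)}.$$
This bounds the integral in (9). Also, (B2) and (13) give $V_t\lesssim N_ta_t^2=p_*$ on $\mathcal E$.

*Step 2: the posterior tail.* We have $\Psi_t(0)=0$ and $\|\nabla\Psi_t(0)\|\lesssim N_ta_t$. On $\mathcal B$, $K^{-1}N_tI\preceq\nabla^2\Psi_t\preceq2KN_tI$. Put $h=N_t/(16K)$. By (B4), $\Psi_t\ge h$ on the boundary of $\mathcal B$, and $\Psi_t\le h/2$ on a centred ball of radius $r_0=r_0(K)>0$. By convexity, $\Psi_t(u)\ge2h\|u\|$ outside $\mathcal B$. Therefore
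$$P_t(\mathcal B^c)\le e^{h/2}r_0^{-p}\int_{1/2}^\infty pr^{p-1}e^{-2hr}\,dr\le e^{Cp-h/2}\le N^{-10}.$$
Gaussian concentration gives the same bound for $\Pi_t^\circ(\mathcal B^c)$.

*Step 3: total variation.* We use the Bakry–Émery (1985) inequality on a ball, as in Kasprzak et al. (2022). If $d\nu\propto e^{-\Psi}du$ on a closed ball where $\nabla^2\Psi\succeq\alpha I$, then every probability measure $\mu$ with a smooth positive density on that ball satisfies
$$\mathrm{KL}(\mu\,\|\,\nu)\le\frac1{2\alpha}\int\Big\|\nabla\log\frac{d\mu}{d\nu}\Big\|^2d\mu.$$
Apply this to $\Pi_t^\circ$ and $P_t$ conditioned on $\mathcal B$, with $\alpha=N_t/K$. By (8), the gradient in the integrand is $\Delta_t$. Pinsker's inequality and Steps 1 and 2 prove (9).

*Step 4: moments of $U_t$.* Since $\mathbb Ew_tw_t^\top=2H_t^{-1}+E_{t,t}$, the terms containing $H_t^{-1}$ cancel in $\mathbb EU_t$. By (11) and (19),
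$$\|\mathbb EU_t\|=\Big\|\tfrac12\mathcal T_{1:t}[E_{t,t}]-\sum_{s\le t}\mathcal T_s[E_{s,t}]\Big\|\lesssim p_*a_t\le\sigma/\sqrt t.$$
Write $w_t=\sum_{k=0}^tB_k\zeta_k$, where $\sum_k\|B_k\|^2\lesssim1/N_t$. By (20), the total variance of $\mathcal T_{1:t}[w_t,w_t]$ is $O(\kappa_t^2)$. Next,
$$\sum_{s\le t}\mathcal T_s[\delta_s,w_t]=\sum_{j=1}^t\mathcal M_j[\zeta_j,w_t],\qquad\mathcal M_j=\sqrt n\sum_{s=j}^t\mathcal T_s[H_s^{-1}\cdot,\cdot\,].$$
Summation by parts gives $\|\mathcal M_j\|_F\lesssim\sqrt n\,(\kappa_t+\kappa_{j-1}+\sum_{s=j}^t\kappa_s/s)$. The dual Hardy inequality states that $\sum_{j\le t}(\sum_{s=j}^t\kappa_s/s)^2\le4\sum_{s\le t}\kappa_s^2$. By (20), the total variance of this part is thus at most a constant times
$$N_t^{-1}\sum_{j\le t}\|\mathcal M_j\|_F^2\lesssim\kappa_t^2+t^{-1}\sum_{s\le t}\kappa_s^2.$$
This proves (10). ∎

**Proof of Theorem 6.** The normal laws $\Pi_t$ and $\Pi_t^\circ$ have the same covariance. On $\mathcal E$, with $\Phi$ the standard normal distribution function,
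$$\mathrm{TV}(\Pi_t,\Pi_t^\circ)=2\Phi\big(\tfrac12\|\Omega_t^{-1/2}d_{1:t}\|\big)-1\asymp1\wedge\frac{\|d_{1:t}\|}{\sqrt{N_t}}.\tag{22}$$
Part (a) follows from (5), (9) and the triangle inequality. Using (6) in place of (5) gives, on $\mathcal E$,
$$\mathrm{TV}(\Pi_t,P_t)\lesssim N_t^{-1/2}(\|Q_t\|+V_t+\sigma).\tag{23}$$
Part (b) follows from (7), (10) and $\mathbb P(\mathcal E^c)\le N^{-2}\le\sigma/\sqrt{N_t}$. ∎

## Appendix E. Logistic regression with Gaussian design

Let $I_t$ be the index set of the $t$-th mini-batch and $X_t$ its design matrix. For an index set $J$, let $X_J$ have rows $x_i^\top$, $i\in J$. Put $\eta_i=x_i^\top\theta_0$ and $\varepsilon_i=Y_i-b'(\eta_i)$. Given the design, (B0) holds with
$$\xi_t=\sum_{i\in I_t}\varepsilon_ix_i,\qquad F_t(u)=\sum_{i\in I_t}b''(\eta_i+x_i^\top u)x_ix_i^\top,\qquad\mathcal T_t=\sum_{i\in I_t}b'''(\eta_i)x_i^{\otimes3}.$$
Each derivative of $b$ of positive order is bounded.

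Choose a unit vector $\mathbf e$ with $\theta_0=\|\theta_0\|\mathbf e$, and write $x_i=z_i\mathbf e+g_i$. Then $g_i$ is standard normal on $\mathbf e^\perp$ and independent of $(z_i,Y_i)$. Symbols without the index $i$ refer to a fresh observation. We have
$$\bar F:=\mathbb Eb''(\eta)xx^\top=\lambda'\mathbf e\mathbf e^\top+\lambda(I-\mathbf e\mathbf e^\top),\qquad\lambda=\mathbb E\varepsilon^2,\qquad\lambda,\lambda'\asymp1.$$
Let $\bar{\mathcal T}=\mathbb Eb'''(\eta)x^{\otimes3}$, $c_1=\mathbb Ezb'''(\eta)$ and $c_2=\mathbb Ez^3b'''(\eta)$. For $v\perp\mathbf e$,
$$\bar{\mathcal T}[v]=c_1(v\mathbf e^\top+\mathbf ev^\top),\qquad\bar{\mathcal T}[\mathbf e]=c_1(I-\mathbf e\mathbf e^\top)+c_2\mathbf e\mathbf e^\top.\tag{24}$$
Thus $\|\bar{\mathcal T}\|_F\lesssim\sqrt p$. Expanding the fourth moment of a sum of independent centred tensors gives
$$\mathbb E\|\mathcal T_{1:t}/N_t-\bar{\mathcal T}\|_F^4\lesssim N_t^{-2}\,\mathbb E\|x\|^{12}\lesssim(p^3/N_t)^2.\tag{25}$$
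Throughout this appendix, $H_t=N_t\bar F$. Under (EX), $p_*=p$, $q\asymp p$ and $\sigma\asymp\sqrt{p^3/n}$.

### E.1 Properties of the design

Let $\ell$ be a large constant multiple of $\sqrt{\log N}$, and let $[y]$ denote $y$ clipped to $[-\ell,\ell]$.

**Lemma 8.** *Under (EX), the following hold for all $t$ and $i$ on a design event $\mathcal X$ of probability at least $1-N^{-2}$.*

*(i) $\|X_t\|\le3\sqrt n$, $\|x_i\|^2\lesssim p$, and $\|X_J\|^2\le p\ell^2$ whenever $|J|\le p$.*

*(ii) $\|F_{1:t}-H_t\|\lesssim\sqrt{pN_t}$.*

*(iii) If $f(\eta,y)$ is one of $b''(\eta+y)$, $[y]^2$, $b'''(\eta)[y]$ and $b''''(\eta)[y]^2$, then*
$$\sup_{\|v\|\le1}\Big\|\frac1n\sum_{i\in I_t}f(\eta_i,x_i^\top v)x_ix_i^\top-\mathbb Ef(\eta,x^\top v)xx^\top\Big\|\lesssim\ell^3\sqrt{p/n}.$$

*Proof.* A standard Gaussian $k\times p$ matrix has norm above $\sqrt k+\sqrt p+y$ with probability at most $e^{-y^2/2}$. Part (i) follows by union bounds, since $\log N\le p$ and there are at most $N^p$ sets of size $p$.

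For (iii), fix $v$ and a unit vector $v'$. The variables $f(\eta_i,x_i^\top v)(x_i^\top v')^2$ have sub-exponential norm $O(\ell^2)$. By Bernstein's inequality, for $y\le n$, their average is within $C\ell^2\sqrt{y/n}$ of its mean except with probability $2e^{-y}$. Take $y=Cp\log N$. Apply a union bound over $t$, over an $N^{-1}$-net for $v$ of size at most $(3N)^p$, and over a $1/4$-net for $v'$ of size at most $9^p$. The function $f$ is $C\ell$-Lipschitz in its second argument, so by (i) the discretization of $v$ costs $O(\ell\sqrt p/N)$.

Part (ii) follows in the same way with $N_t$ summands, bounded weights, no net for $v$, and $y=Cp$. ∎

On $\mathcal X$, for every $\|v\|\le1$, the set $J(v)=\{i:|x_i^\top v|>\ell\}$ has fewer than $p$ elements. Otherwise $p$ of them would violate (i). For $\rho\ne0$, put $v=\rho/\|\rho\|$. Outside $J(v)$ we have $|x_i^\top\rho|\le\|\rho\|(1+[x_i^\top v]^2)$. Using (iii) outside $J(v)$ and (i) on $J(v)$, we get
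$$\Big\|\sum_{i\in I_t}(1\wedge|x_i^\top\rho|)x_ix_i^\top\Big\|\lesssim n\|\rho\|+p\log N\quad\text{for all }\rho.\tag{26}$$

### E.2 Proof of Theorem 2(a)

Fix a design in $\mathcal X$, and set
$$|w|_\star=\|w\|\vee\ell^{-1}\max_{i\le N}|x_i^\top w|,\qquad\gamma=p\log N.$$
Condition (EX) gives (B4) and the required bound on $\gamma$. Lemma 8 gives (B1), because $\mathbb Eb''(\eta+x^\top u)xx^\top\succeq cI$ on $\mathcal B$. If $|w|_\star\le1$, then $x_i^\top w=[x_i^\top w]$ for all $i$. Lemma 8 then bounds $\|\sum_{i\in I_t}\{1+(x_i^\top w)^2\}x_ix_i^\top\|$ by $Cn$, which proves the two derivative bounds in (B2). The third bound follows from (26).

For (B3), the Gaussian maximal inequality gives $\mathbb E|Z|_\star^6\lesssim p^3$. Each $v^\top\delta_t$ is sub-Gaussian with variance proxy $C\|v\|^2/N_t$. A union bound over $t$, over $v=x_1,\dots,x_N$ and over a net of the sphere gives the required probability for $\mathcal E$.

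We also use the following consequence of the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1). If $y$ has independent centred coordinates with bounded sub-Gaussian norms, then
$$\|y^\top By-\mathbb Ey^\top By\|_{L^4}\lesssim\|B\|_F.$$
Since $\|X_t\|\le3\sqrt n$, this proves the variance condition in (B3). Applied coordinatewise with $y=(\varepsilon_1,\dots,\varepsilon_N,Z)$, and combined with Minkowski's inequality, it also proves (20) with left side $(\mathbb E\|W-\mathbb EW\|^4)^{1/2}$. Thus, given the design, the right sides of (7) and (10) also bound $(\mathbb E\|Q_t\|^4)^{1/2}$ and $(\mathbb EV_t^4)^{1/2}$.

By (24) and (25), $(\mathbb E\kappa_s^4)^{1/2}\lesssim p+p^3/N_s$. Integrating the fourth power of (23) over the design gives
$$\mathbb E\big[\mathrm{TV}(\Pi_t,P_t)^4\mathbf 1_{\mathcal X\cap\mathcal E}\big]\lesssim\epsilon_t^4.$$
The complement of $\mathcal X\cap\mathcal E$ has probability at most $2N^{-2}$, and $\sum_t\epsilon_t^4\le\epsilon_1^4\sum_t\log^2(et)/t^2\lesssim\epsilon_1^4$. Both assertions follow. ∎

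### E.3 Proof of Theorem 2(b)

The upper bound follows from part (a). For the lower bound, the remainders $R_s$ may be as large as $Q_T$, so we must rule out cancellation. We show that they lie close to a subspace of bounded dimension, whereas $Q_T$ does not. Put $a=\sqrt{p/n}$, so that $\sigma\asymp na^3$ and $\ell^6a\to0$.

**Step 1: direction of the remainders.** We claim that, for each fixed $s$,
$$\sup\{|v^\top R_s|:\ \|v\|=1,\ v\perp\mathbf e,\ v\perp\delta_s\}=o_P(\sigma).\tag{27}$$
Work on $\mathcal X\cap\mathcal E$. For $i\in I_s$, put $k_i=x_i^\top\delta_s$, $\varrho_i=x_i^\top\rho_s$ and $\nu_i=x_i^\top\Omega_s^{-1}x_i$. Then $|k_i|\lesssim\ell a$, $\nu_i\lesssim a^2$ and $\|\rho_s\|\lesssim a^2$. Let $\psi_i(y)=\mathbb E_Zb'(\eta_i+y+\sqrt{\nu_i}Z_1)$. The definition of $d_s$ and integration by parts give
$$d_s=\sum_{i\in I_s}\phi_ix_i,\qquad\phi_i=b'(\eta_i)-\psi_i(0)+\int_0^{k_i+\varrho_i}y\psi_i''(y)\,dy.$$
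Taylor's formula gives
$$\psi_i(0)=b'(\eta_i)+\tfrac12\nu_ib'''(\eta_i)+O(\nu_i^2),\qquad\psi_i''(y)=b'''(\eta_i)+yb''''(\eta_i)+O(y^2+\nu_i).$$
We use this expansion on $[0,k_i]$. The rest of the integral equals
$$k_i\int_0^{\varrho_i}\psi_i''(k_i+y)\,dy+\int_0^{\varrho_i}\{\psi_i'(k_i+\varrho_i)-\psi_i'(k_i+y)\}\,dy.$$
Both $\psi_i'$ and $\psi_i''$ are bounded and Lipschitz. Hence
$$\phi_i=\tfrac12b'''(\eta_i)(k_i^2-\nu_i)+b'''(\eta_i)k_i\varrho_i+\tfrac13b''''(\eta_i)k_i^3+O(\ell^4a^4)+\omega_i\varrho_i,$$
where $|\omega_i|\lesssim\ell^2a^2+(1\wedge|\varrho_i|)$. By Lemma 8(i) and (26), the last two terms contribute $O(n\ell^4a^4)=o(\sigma)$ to $d_s$. Therefore
$$R_s=-\tfrac12\mathcal T_s[\Omega_s^{-1}-H_s^{-1}]+\mathcal T_s[\delta_s]\rho_s+\tfrac13\sum_{i\in I_s}b''''(\eta_i)k_i^2x_ix_i^\top\delta_s+o(\sigma).\tag{28}$$

Let $v$ be as in (27). We treat the three terms of (28) in turn, uniformly in $v$. Since $\ell\to\infty$, removing the clipping changes the expectations in Lemma 8(iii) by $o(1)$.

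*First term.* Replacing $x_i^\top v$ by $[x_i^\top v]$ in $\mathcal T_s[v]$ changes it by at most $\|X_{J(v)}\|^3\le p^{3/2}\ell^3$ in the Frobenius norm. By Lemma 8(iii) and (24),
$$\|\mathcal T_s[v]\|_F\le O(n)+o(n\sqrt p)+p^{3/2}\ell^3=o(n\sqrt p).$$
Together with (18), this shows that the first term contributes $o(\sigma)$ to $v^\top R_s$.

*Second term.* Apply Lemma 8(iii) at $w=\delta_s/|\delta_s|_\star$, where no sample point is clipped. It gives $\|\mathcal T_s[\delta_s]-n\bar{\mathcal T}[\delta_s]\|=o(na)$. By (24), $v^\top\bar{\mathcal T}[\delta_s]\rho_s=c_1(\mathbf e^\top\delta_s)(v^\top\rho_s)$. Moreover, $\mathbf e^\top\delta_s=O_P(n^{-1/2})=o_P(a)$. The contribution is thus $o_P(na^3)$.

*Third term.* Apply Lemma 8(iii) at the same $w$. For fixed $v\perp\mathbf e,w$, the variable $x^\top v$ is centred and independent of $(\eta,x^\top w)$. Hence $v^\top\mathbb E\{b''''(\eta)[x^\top w]^2xx^\top\}w=0$, and the contribution is $o(na^3)$. This proves (27).

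**Step 2: the lower bound of order $\sigma$.** Fix $s_0$. Let $\Xi$ be the orthogonal projection onto the complement of $\operatorname{span}(\mathbf e,\delta_1,\dots,\delta_{s_0})$. We show that
$$\mathbb P(\|\Xi Q_T\|\ge c\sigma)\to1,\quad\text{with }c>0\text{ independent of }s_0.\tag{29}$$
In this step we do not condition on $\mathcal X$ or $\mathcal E$.

Let $G$ have rows $g_1^\top,\dots,g_n^\top$, and define $\alpha\in\mathbb R^n$ by
$$\alpha_i=\tfrac12b'''(\eta_i)\{(x_i^\top\delta_1)^2-\operatorname{tr}H_1^{-1}\}.$$
The projection of the first summand of $Q_T$ onto $\mathbf e^\perp$ is
$$G^\top\alpha-\tfrac12\sum_{i\le n}b'''(\eta_i)(x_i^\top H_1^{-1}x_i-\operatorname{tr}H_1^{-1})g_i.$$
The terms of the last sum are independent and odd in $g_i$. Its second moment is therefore $O(p^2/n)=o(\sigma^2)$.

Write $\boldsymbol\varepsilon=(\varepsilon_i)_{i\le n}$ and $\Lambda=I_n-\boldsymbol\varepsilon\boldsymbol\varepsilon^\top/\|\boldsymbol\varepsilon\|^2$. Let $\mathcal G_0$ be generated by $(z_i,Y_i)_{i\le n}$, by $G^\top\boldsymbol\varepsilon$, and by all later mini-batches. Every $\delta_s$, the projection $\Xi$, and every summand of $Q_T$ with $s\ge2$ is $\mathcal G_0$-measurable. On an enlarged probability space, $\Lambda G=\Lambda\widetilde G$, where $\widetilde G$ has the law of $G$ and is independent of $\mathcal G_0$. Put
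$$h=\frac{G^\top\boldsymbol\varepsilon}{\|G^\top\boldsymbol\varepsilon\|},\qquad\tau=\frac{\|G^\top\boldsymbol\varepsilon\|}{n\lambda},\qquad y=\widetilde Gh.$$
Then $y\sim\mathcal N(0,I_n)$ is independent of $\mathcal G_0$, and
$$\delta_1=(\mathbf e^\top\delta_1)\mathbf e+\tau h,\qquad Gh=y+\frac{\|G^\top\boldsymbol\varepsilon\|-\boldsymbol\varepsilon^\top y}{\|\boldsymbol\varepsilon\|^2}\,\boldsymbol\varepsilon.\tag{30}$$
In particular, $\alpha$ is determined by $\mathcal G_0$ and $y$.

We have $\|\boldsymbol\varepsilon\|^2=(\lambda+o_P(1))n$ and $\|G^\top\boldsymbol\varepsilon\|^2/\|\boldsymbol\varepsilon\|^2\sim\chi^2_{p-1}$. Thus both $\tau^2$ and $\operatorname{tr}H_1^{-1}$ equal $(1+o_P(1))p/(n\lambda)$. Since $|\varepsilon_i|\le1$, (30) gives $x_i^\top\delta_1/\tau=y_i+o_P(1)(1+|z_i|)$ uniformly in $i\le n$. Consequently,
$$\|2\alpha/\tau^2-\alpha^0\|=o_P(\sqrt n),\qquad\text{where }\alpha_i^0=b'''(\eta_i)(y_i^2-1).$$
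Here $\|\alpha^0\|^2=(2\mathbb Eb'''(\eta)^2+o_P(1))n$ and $\boldsymbol\varepsilon^\top\alpha^0=O_P(\sqrt n)$. The expectation is bounded away from zero because $\|\theta_0\|\in[1/K_0,K_0]$. Hence $\|\Lambda\alpha\|\ge cp/\sqrt n$ with probability tending to one.

Since $\Xi h=0$, we have $\Xi G^\top\alpha=\Xi\widetilde G^\top\Lambda\alpha$, and $\widetilde G\Xi$ is independent of $y$ given $\mathcal G_0$. Given $\mathcal G_0$ and $y$, the vector $\Xi G^\top\alpha$ therefore has law $\mathcal N(0,\|\Lambda\alpha\|^2\Xi)$, and the later summands of $Q_T$ are fixed. By Anderson's inequality, translating a centred normal vector cannot increase the probability of a centred ball. The rank of $\Xi$ is at least $p-s_0-1$, so
$$\|\Xi Q_T\|\ge\tfrac12\sqrt p\,\|\Lambda\alpha\|-o_P(\sigma)$$
with probability tending to one. This proves (29).

By (6) and (27), $\|\Xi R_{1:T}\|\le C\sigma s_0^{-1/4}+o_P(\sigma)$. Taking $s_0$ to be a large constant gives
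$$\mathbb P(\|d_{1:T}\|\ge c\sigma/2)\to1.\tag{31}$$

**Step 3: the lower bound of order $\sqrt{p\log T}$.** Define $\bar Q$ as $Q_T$, with $n\bar{\mathcal T}$ in place of each $\mathcal T_s$. Given a design in $\mathcal X$, apply (21) to the tensors $\mathcal T_s-n\bar{\mathcal T}$. By (25), the resulting variance bound has expectation $O(\sigma^2)$. The conditional mean of $Q_T-\bar Q$ is $O(\sigma)$ by (19), because $n\bar{\mathcal T}$ also satisfies (11). With (6), this yields
$$\|d_{1:T}-\bar Q\|=O_P(\sigma).\tag{32}$$

Condition now on $(z_i,Y_i)_{i\le N}$ only. Let $S_{s,j}$ be the coordinates of $\sum_{i\le N_s}\varepsilon_ig_i$ in an orthonormal basis of $\mathbf e^\perp$. By (24), up to a term fixed by the conditioning,
$$\mathbf e^\top\bar Q=\frac{c_1}{2\lambda^2}\sum_{j=1}^{p-1}W_j,\qquad W_j=\sum_{s\le T}\frac{S_{s,j}^2}{ns^2}.$$
We have $|c_1|\ge c$, since $yb'''(y)<0$ for $y\ne0$ and $\|\theta_0\|\in[1/K_0,K_0]$.

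The $W_j$ are conditionally independent and identically distributed Gaussian quadratic forms. By Hoeffding's inequality, $\sum_{i\in I_s}\varepsilon_i^2\ge\lambda n/2$ for all $s$ with probability tending to one. On that event, the conditional variance satisfies
$$\operatorname{Var}(W_j)=2\sum_{s,s'\le T}\frac{\operatorname{Cov}(S_{s,j},S_{s',j})^2}{n^2s^2s'^2}\gtrsim\sum_{s,s'\le T}(s\vee s')^{-2}\ge\log T.$$
The fourth central moment of a Gaussian quadratic form is at most $15$ times its squared variance. The Berry–Esseen theorem therefore gives, for every $r>0$,
$$\mathbb P\big(|\mathbf e^\top\bar Q|\le r\sqrt{p\log T}\big)\le Cr+Cp^{-1/2}+o(1).$$
By (31) and (32), $\|\bar Q\|=O_P(\|d_{1:T}\|)$. Combining the two lower bounds,
$$\sqrt N\epsilon_T\asymp\sigma+\sqrt{p\log T}=O_P(\|d_{1:T}\|).\tag{33}$$

**Step 4: total variation.** By (10), (24) and (25),
$$V_T+\sigma/\log(eT)=O_P(\sqrt p+\sigma/\log T)=o_P(\sqrt N\epsilon_T).\tag{34}$$
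It suffices to consider subsequences along which $\epsilon_T$ is bounded or tends to infinity.

If $\epsilon_T$ is bounded, then (9), (22) and (34) give
$$\mathrm{TV}(\Pi_T,P_T)\ge c\big(1\wedge\|d_{1:T}\|/\sqrt N\big)-o_P(\epsilon_T).$$
The required lower bound follows from (33).

Suppose instead that $\epsilon_T\to\infty$. Put $v=d_{1:T}/\|d_{1:T}\|$ and $f=v^\top\nabla\Psi_T$. On $\mathcal X$, the Hessian of $\Psi_T$ is at most $CNI$ everywhere, so integration by parts gives
$$\int f^2\,dP_T=\int v^\top\nabla^2\Psi_T\,v\,dP_T\lesssim N.$$
On the other hand, (8), (9) and (34) give
$$\int(f-\|d_{1:T}\|)^2\,d\Pi_T\le CN+o_P(N\epsilon_T^2).$$
By (33), both right sides are $o_P(\|d_{1:T}\|^2)$. By Chebyshev's inequality, the set $\{f>\|d_{1:T}\|/2\}$ has $\Pi_T$-mass $1-o_P(1)$ and $P_T$-mass $o_P(1)$. Hence $\mathrm{TV}(\Pi_T,P_T)\to1$ in probability.

Finally, $p\log(eT)/N\le p/n\to0$. Thus $\epsilon_T$ tends to zero, or to infinity, exactly when $p^3/(nN)$ does. ∎
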